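\documentclass[pra,onecolumn,amssymb]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newenvironment{pf}{\medskip\noindent\emph{Proof.\ }}{\hfill$\Box$\medskip}

\begin{document}

\title{The Masanes--Winter non-distillability criterion is EXP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Masanes and Winter proposed a classical counterpart of the positive partial transposition criterion. It is a linear program, built from a freely chosen family of pairs of local filters, which can certify that a distribution yields no secret key. We determine what this criterion costs. If the eavesdropper has $d$ outcomes and some family works, then $2^d$ pairs suffice, and there are distributions for which $2^{\Omega(d)}$ are necessary. Deciding whether some family works for a given rational distribution is EXP-hard, so it has no polynomial-time algorithm. The same holds for deciding whether a distribution can activate the secret bit fraction of another one. With an exponentially small promise gap, the problem is EXP-complete. The lower bounds use probabilities specified to polynomially many bits. They hold at every threshold of the criterion, when Alice has a single bit, and on distributions with bound information.
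\end{abstract}

\maketitle

\section{Introduction}

In the source model of key agreement~\cite{maurer,AC}, Alice, Bob and Eve hold many samples of a distribution, and Alice and Bob try to obtain a secret key by public discussion. Gisin and Wolf~\cite{GW} asked whether there is \emph{bound information}: a distribution which yields no key although it has positive secrecy cost~\cite{RW}. Their model was bound entanglement, where non-distillability can be certified in polynomial time by a partial transposition~\cite{peres,HHH}.

Masanes and Winter~\cite{MW} gave a computable criterion for the classical problem, adapting an activation argument from entanglement theory~\cite{masanes}. It certifies that a distribution $G$ cannot raise the extractable secret bit fraction~\cite{JM} of any other distribution above a threshold $\lambda_0$, and this implies that $G$ is not distillable. The user chooses $\lambda_0$ and $M$ pairs of local filters, and solves a linear program. The paper leaves open how the filters should be chosen, how many are needed, and whether different thresholds give different criteria. It also gives no bound, in terms of $G$, on Eve's alphabet in the distribution being activated.

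Bound information has since been found by Pauwels, Gisin and Renner~\cite{PGR}. Their proof uses another tool, the less-noisy comparison of eavesdroppers~\cite{GA,GGK}, and they leave its activation~\cite{PA} as a question. We know of no earlier lower bound on the size or complexity of the criterion of~\cite{MW}.

Here we show that the criterion cannot be made efficient. If Eve has $d$ outcomes, the number of pairs of filters needed in the worst case is $2^{\Theta(d)}$, whatever the threshold. There are also distributions, with all alphabets of size $O(d)$, which activate only partners whose eavesdropper has $2^{\Omega(d)}$ outcomes (Theorem~13). No reformulation removes the difficulty, because the set of rational distributions that the criterion can certify is EXP-hard. A version with an exponentially small promise gap is EXP-complete (Theorem~14). The resulting lower bound on running time needs no complexity assumption. All our examples have bound information and a binary alphabet for Alice.

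We first show that a successful family of filters amounts to a decomposition of the marginal of Alice and Bob into products, whose label is no more useful than Eve's variable in any decision between two actions. This way of comparing two observers is due to Blackwell~\cite{blackwell}, and is also called the zonotope order~\cite{BR}. Comparing two given zonotopes is coNP-complete~\cite{KA}. In our problem one of the two has to be found, and it may have exponentially many generators. We use their weights as the variables of an exponentially large linear program. The hardness of such programs comes from work on succinct and refereed games~\cite{FKS,FK}; the new step is to encode them in a small distribution.

\section{Notation}

All alphabets are finite, and distributions need not be normalized. A distribution $G=G_{ABE}$ is a list of non-negative $|A|\times|B|$ matrices $G_e$, one for each of the $d=|E|$ outcomes of Eve. We put $\bar G=\sum_eG_e$. A \emph{product} is a matrix $\alpha\otimes\alpha'$ with non-negative factors, possibly zero. We write $\ip{\cdot}{\cdot}$ for the entrywise inner product, $\|\cdot\|$ for the $\ell_1$ norm, and $h_\pm\geq0$ for the positive and negative parts of $h$. For a real matrix $h$ let
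\begin{equation}
\|h\|_G=\sum_e|\ip{h}{G_e}| .
\end{equation}

When Alice and Bob hold bits, the secret bit fraction~\cite{JM} is
\[
\lambda[P]=\frac{2\sum_e\min\{P(0,0,e),P(1,1,e)\}}{\sum_{a,b,e}P(a,b,e)} .
\]
A \emph{filter} is a linear map with non-negative coefficients from a party's alphabet to a bit. The supremum of $\lambda$ over the non-zero outputs of all pairs of filters applied to $P$ is denoted $\Lambda[P]$. We fix any threshold $\lambda_0\in[1/2,1)$ and put $\kappa=2\lambda_0-1$.

In computational statements a distribution is an explicit table of rational numbers in binary. EXP is the class of languages decidable in time $2^{\poly}$, and hardness refers to polynomial-time many-one reductions.

\section{Preliminary results}

\head{Definition 1 (activation).} $G$ \emph{activates} $Q$ if $\Lambda[Q]\leq\lambda_0<\Lambda[Q\otimes G]$. It is \emph{inert} if it activates no distribution.

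\medskip

The criterion considers partners $Q$ in which Alice holds $(a,x)\in\{0,1\}\times A$ and Bob holds $(b,y)\in\{0,1\}\times B$. Each outcome of Eve in $Q$ is then a quadruple $q=(q_{ab})$ of non-negative $|A|\times|B|$ matrices. If a pair of filters $F$ maps $q$ to the four numbers $p_{ij}$, put
\[
\psi_F(q)=\min\{p_{00},p_{11}\}-\tfrac{\lambda_0}{2}\textstyle\sum_{i,j}p_{ij} .
\]
For a non-negative matrix $R$, let $\chi(q,R)$ be the same expression with $p_{ab}=\ip{q_{ab}}{R}$. Explicitly,
\begin{equation}\label{chi}
\chi(q,R)=\tfrac14\ip{\ell(q)}{R}-\tfrac12|\ip{q_{00}-q_{11}}{R}|,
\qquad \ell(q)=\sum_{a,b}\big((-1)^{a+b}-\kappa\big)q_{ab} .
\end{equation}
Let $\phi(q)=\sum_e\chi(q,G_e)$. We extend $\psi_F$, $\chi$ and $\phi$ to $Q$ by summing over Eve's outcomes. Then $\Lambda[Q]\leq\lambda_0$ means that $\psi_F(Q)\leq0$ for all $F$. The universal filter of~\cite{MW} acts on $Q\otimes G$ by keeping the bit when the party's two letters agree, and $\phi(Q)>0$ means that it achieves $\lambda>\lambda_0$.

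\head{Definition 2 (certificate).} Pairs of filters $F_1,\ldots,F_M$ form a \emph{certificate} for $G$ if $\phi(Q)\leq0$ for every $Q$ such that $\psi_{F_i}(Q)\leq0$ for all $i$.

\medskip

This is the statement that the linear program of~\cite{MW} has maximum zero. (We read its sign constraints as non-strict, so that ties are covered.) That program groups Eve's outcomes according to which argument attains each minimum, and has $4|A||B|2^{d+M}$ variables.

\head{Definition 3 (dominated decomposition).} A \emph{decomposition} is a finite list of products $R_j$ with $\sum_jR_j=\bar G$. It \emph{obeys} the matrix $h$ if $\sum_j|\ip{h}{R_j}|\leq\|h\|_G$. It is \emph{dominated} if it obeys every $h$.

\medskip

By (\ref{chi}), every decomposition satisfies
\begin{equation}\label{key}
\phi(q)-\sum_j\chi(q,R_j)=\frac12\Big(\sum_j|\ip{h}{R_j}|-\|h\|_G\Big),\qquad h=q_{00}-q_{11} .
\end{equation}

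\head{Lemma 4.} There is a set $\mathcal T$ of fewer than $2^d+|A||B|$ matrices such that any decomposition obeying them is dominated. If a dominated decomposition exists, there is one with at most $2^d$ terms.

\begin{pf}
Let $V$ be the span of the $G_e$ and $r=\dim V$. The hyperplanes $\ip{h}{G_e}=0$ cut $V$ into pointed cones, whose edges lie on at most $\binom{d}{r-1}$ lines. Let $\mathcal T$ consist of a non-zero vector on each line and a basis of $V^\perp$. Every $h$ is a non-negative combination of elements of $\pm\mathcal T$ which lie in one cone or in $V^\perp$. The function $\|\cdot\|_G$ is additive on such a combination, while $\sum_j|\ip{\cdot}{R_j}|$ is subadditive. This proves the first claim.

The terms of a dominated decomposition lie in $V$. So the vectors $(R_j,(|\ip{h}{R_j}|)_{h\in\mathcal T})$ span a space of dimension at most $r+\binom{d}{r-1}\leq2^d$. By Carath\'eodory's theorem, their sum is a non-negative combination of at most $2^d$ of them.
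\end{pf}

To pass from arbitrary filters to products we use a fixed partner $Q^0$. For each $(x,y)$ it has three outcomes of Eve, all supported on the letters $(x,y)$. The first gives weight $1+\kappa$ to each of $ab=00$ and $ab=11$. The second gives weight $1-\kappa$ to $ab=01$, and the third gives weight $1-\kappa$ to $ab=10$. By (\ref{chi}), $\phi(Q^0)=0$.

\head{Lemma 5.} For every pair of filters $F$ there are a number $D\geq0$ and a product $R$ such that
\begin{align}
\psi_F(Q^0)&\leq-(1-\kappa^2)D, \label{rig1}\\
\psi_F(q)&\leq\chi(q,R)+C\|q\|_\infty\big(D+\sqrt{D\|R\|}\big)\quad\text{for all }q\geq0, \label{rig2}
\end{align}
where $C$ is an absolute constant.

\begin{pf}
Write the weight of Alice's output $i$ on input $(a,x)$ as $f_a(x)+(-1)^iu_a(x)$, with $|u_a|\leq f_a$. Write Bob's weights in the same way with $g_b,v_b$, and put $\Delta_{ab}=u_a\otimes g_b+f_a\otimes v_b$. Then
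\begin{equation}\label{psi}
\psi_F(q)=\sum_{a,b}\ip{q_{ab}}{u_a\otimes v_b-\kappa f_a\otimes g_b}-\Big|\sum_{a,b}\ip{q_{ab}}{\Delta_{ab}}\Big| .
\end{equation}
Let $f^\pm=(f_0\pm f_1)/2$, and likewise for $u,g,v$. If a filter vanishes, take $D=0$ and $R=0$. Otherwise, by homogeneity, assume $\|f^+\|=\|g^+\|=1$. Define
\[
\sigma=\sum_xu^+(x),\quad\sigma'=\sum_yv^+(y),\quad
S=\|\Delta_{00}+\Delta_{11}\|+\|\Delta_{01}\|+\|\Delta_{10}\|,\quad D=S-4\sigma\sigma' .
\]
Summing the entries of
\begin{equation}\label{sumD}
\sum_{a,b}\Delta_{ab}=4(u^+\otimes g^++f^+\otimes v^+)
\end{equation}
gives $S\geq4|\sigma+\sigma'|\geq8\sigma\sigma'$, since $|\sigma|,|\sigma'|\leq1$. Hence $D\geq S/2$ and $D\geq4|\sigma\sigma'|$. Also $\sigma^2\leq|\sigma\sigma'|+|\sigma+\sigma'|\leq D$.

For (\ref{rig1}), first omit the weights $1\pm\kappa$ from $Q^0$. Write the sum of (\ref{psi}) over the outcomes with $a=b$ as $\Psi-\kappa X$, and over the others as $\Psi'-\kappa X'$, where $X,X'$ collect the terms $f_a\otimes g_b$. Then $\Psi+\Psi'=-D$ and $\Psi\leq X$. Moreover $\Psi'+X'\geq0$, because it is a sum of terms $\min\{p_{00},p_{11}\}$. Restoring the weights,
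\[
\psi_F(Q^0)=-(1-\kappa^2)D+\kappa(1+\kappa)(\Psi-X)-\kappa(1-\kappa)(\Psi'+X')\leq-(1-\kappa^2)D .
\]

For (\ref{rig2}), let $\approx$ denote equality up to $O(D)$ in $\ell_1$ norm. Both sides of (\ref{sumD}) are $\approx0$. Summing over $y$ or over $x$, and using $\sigma'\approx-\sigma$, gives $u^+\approx\sigma f^+$ and $v^+\approx-\sigma g^+$. With $U=u^--\sigma f^-$ and $V=v^-+\sigma g^-$ we obtain
\[
\Delta_{ab}=(u_a-\sigma f_a)\otimes g_b+f_a\otimes(v_b+\sigma g_b)\approx(-1)^aU\otimes g_b+(-1)^bf_a\otimes V .
\]
Summing this with signs $(-1)^a$, and then with signs $(-1)^b$, shows that $4U\otimes g^+\approx2\Delta_{00}\approx4f^+\otimes V$. Put $\tau=\sum_yV(y)$, so that $|\tau|\leq1+|\sigma|$. Summing over $y$ and over $x$ gives $U\approx\tau f^+$ and $V\approx\tau g^+$. Thus
\[
u_a\approx\sigma f_a+(-1)^a\tau f^+,\qquad v_b\approx-\sigma g_b+(-1)^b\tau g^+ .
\]
With $P=f^+\otimes g^+$, it follows that
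\[
\Delta_{00}\approx2\tau P\approx-\Delta_{11},\qquad\Delta_{01}\approx\Delta_{10}\approx0,\qquad
u_a\otimes v_b=(-1)^{a+b}\tau^2P+O(D+|\sigma\tau|) .
\]
Substitute these in (\ref{psi}), using $f_a\otimes g_b\geq|u_a\otimes v_b|$ and $|\tau|\geq\tau^2-|\sigma\tau|$. This gives (\ref{rig2}) with $R=4\tau^2P$, because $|\sigma\tau|\leq\sqrt{D\|R\|}$.
\end{pf}

\head{Lemma 6.}
\begin{itemize}
\item[(a)] $G$ has a certificate with $M$ pairs if and only if it has a dominated decomposition with $M$ terms.
\item[(b)] If $G$ activates a distribution in which Eve has $k$ outcomes, then there are $k$ matrices such that no decomposition obeys all of them.
\item[(c)] If $G$ has no dominated decomposition, it activates a distribution in which Eve has at most $2^d+4|A||B|$ outcomes.
\end{itemize}

\begin{pf}
(a) Given $R=\alpha\otimes\alpha'$, let each party output its bit, with weights $\alpha(x)$ and $\alpha'(y)$. This pair has $\psi_F=\chi(\cdot,R)$. By (\ref{key}), a dominated decomposition gives a certificate.

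Conversely, take a certificate. The functions $\phi$ and $\psi_{F_i}$ are homogeneous and piecewise linear in $q$, so the vectors $(\phi(Q),\psi_{F_1}(Q),\ldots,\psi_{F_M}(Q))$ form a finitely generated cone. Farkas' lemma gives $c_i\geq0$ with $\phi(q)\leq\sum_ic_i\psi_{F_i}(q)$ for all $q\geq0$. Absorb the $c_i$ into the filters, and let $D_i,R_i$ be given by Lemma~5. Evaluating on $Q^0$ shows that every $D_i$ vanishes. Hence $\phi(q)\leq\sum_i\chi(q,R_i)$ for all $q\geq0$. Taking only $q_{00}=q_{11}$ non-zero gives $\bar G\leq\sum_iR_i$, and taking only $q_{01}$ non-zero gives the reverse inequality. So the $R_i$ form a decomposition. It obeys any $h$, by (\ref{key}) with $q_{00}=h_+$ and $q_{11}=h_-$.

(b) Let $Q$ be activated; its alphabets are arbitrary. Fix filters that achieve $\lambda>\lambda_0$ on $Q\otimes G$. Let $q^{e'}_{ab}(x,y)$ be the weight of the outputs $(a,b)$ and of Eve's outcome $e'$ in $Q$, when the letters from $G$ are fixed to $(x,y)$. Then $\sum_{e'}\phi(q^{e'})>0$. For every product $R$ we have $\sum_{e'}\chi(q^{e'},R)\leq0$, since the factors of $R$ can be absorbed into the filters and $\Lambda[Q]\leq\lambda_0$. By (\ref{key}), no decomposition obeys all the matrices $q^{e'}_{00}-q^{e'}_{11}$.

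(c) Consider the convex cone generated by the vectors $(R,(|\ip{h}{R}|)_{h\in\mathcal T})$, for products of norm one, and by the unit vectors of the coordinates $h\in\mathcal T$. It is closed, since the generators form a compact set whose convex hull misses zero. By Lemma~4 it does not contain $(\bar G,(\|h\|_G)_{h\in\mathcal T})$. Separation gives a matrix $w$, numbers $c_h\geq0$ and $\eta>0$ with
\[
\ip{w}{\bar G}>\sum_hc_h\|h\|_G,\qquad
\ip{w}{R}-\sum_hc_h|\ip{h}{R}|\leq-\eta\|R\|\quad\text{for all products }R .
\]
Here the term with $\eta$ is obtained by slightly lowering every entry of $w$.

Let $Q^1$ have an outcome for each $h\in\mathcal T$, with $q_{00}=2c_hh_+$, $q_{11}=2c_hh_-$ and $q_{01}=q_{10}=0$. Add one outcome with $q_{00}=q_{11}$, chosen to make the sum of $\ell(q)$ over all outcomes equal to $4w$. This is possible because the coefficients in $\ell$ have both signs. Then $\phi(Q^1)>0$ and $\chi(Q^1,R)\leq-\eta\|R\|$ for all products $R$.

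Let $Q$ consist of the outcomes of $Q^1$ and those of $\gamma Q^0$, with $\gamma>0$. We still have $\phi(Q)>0$. By Lemma~5 there is $C'$, independent of $F$ and $\gamma$, such that
\[
\psi_F(Q)\leq-\eta\|R\|+C'\big(D+\sqrt{D\|R\|}\big)-\gamma(1-\kappa^2)D .
\]
Once $\gamma(1-\kappa^2)\geq C'+C'^2/4\eta$, this is non-positive for all $F$. So $G$ activates $Q$, in which Eve has $|\mathcal T|+1+3|A||B|$ outcomes.
\end{pf}

Thus being inert, having a certificate and having a dominated decomposition are equivalent. Neither this property nor the least size of a certificate depends on $\lambda_0$. The next quantity measures how far a distribution is from having the property.

\head{Definition 7 (leakage).} Let $G^\epsilon$ be the distribution in which Eve's outcome is replaced, with probability $\epsilon$, by a new symbol revealing the letters of Alice and Bob. Let $\epsilon(G)$ be the infimum of the $\epsilon\in[0,1]$ for which $G^\epsilon$ is inert.

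\medskip

We have $\|h\|_{G^\epsilon}=(1-\epsilon)\|h\|_G+\epsilon\ip{|h|}{\bar G}$. In particular $G^1$ is inert, by the decomposition into point masses. Finally, we describe the problem from which we reduce.

\head{Definition 8 (system).} A \emph{system} is a non-empty list of inequalities in $N=2^\nu$ variables $x_0,\ldots,x_{N-1}\in[0,1]$. Each says that a sum of one, two or three literals ($x_i$ or $1-x_i$) of distinct variables is at most $b$, where $b\in[0,3]$ is a multiple of $2^{-\nu}$. The system has \emph{size} $s\geq\nu$ if it is given by a Boolean circuit of size at most $s$ whose outputs range over the binary descriptions of the inequalities.

\head{Lemma 9.} For every language in EXP there is a polynomial-time map from instances to systems of size $s$ with the following property. A yes-instance gives a feasible system. For a no-instance, every $x\in[0,1]^N$ violates some inequality by more than $2^{-s}$.

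\begin{pf}
We combine refereed games with the sequence form of a game~\cite{KM}. Feige and Kilian~\cite{FK} showed that every language in EXP has a probabilistic polynomial-time referee, who talks privately with two competing players, such that the following holds. On a yes-instance the first player can force acceptance with probability at least $2/3$. On a no-instance the second can hold this probability to at most $1/3$.

By padding, assume that the referee tosses $k$ coins, and that in each of $k$ rounds each player receives a question bit $q$ and returns an answer bit $a$. Let $\mathsf h$ and $\mathsf g$ denote histories of the first and second player after a whole number of rounds. Impose
\begin{gather*}
x_\emptyset\leq2^{-k},\qquad x_{\mathsf hq0}+x_{\mathsf hq1}\leq x_{\mathsf h},\\
v_\emptyset\geq\tfrac12,\qquad v_{\mathsf g}\leq v_{\mathsf g0}+v_{\mathsf g1},\qquad v_{\mathsf gq}\leq v_{\mathsf gqa}
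\end{gather*}
for incomplete histories. For complete $\mathsf g$ impose $v_{\mathsf g}\leq\sum x_{\mathsf h}$. The sum is over the coin strings and answer strings of the first player which, together with the answers in $\mathsf g$, produce $\mathsf g$ and lead to acceptance; $\mathsf h$ is the first player's history in that run. Replace this inequality by a binary tree of depth $2k$ of inequalities $y\leq y'+y''$, with root $v_{\mathsf g}$ and leaves $y\leq x_{\mathsf h}$ or $y\leq0$. The result is a system of polynomial size.

The non-negative solutions of the first line with equalities are the strategies of the first player: $x_{\mathsf h}$ is $2^{-k}$ times the product of the probabilities of the answers in $\mathsf h$. Given a strategy, make the variables $y$ and $v$ as large as possible, from the leaves up. This is backward induction for the second player. All the values are probabilities, and $v_\emptyset$ is the acceptance probability against a best response. So a yes-instance gives a feasible system.

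Suppose that on a no-instance all violations are at most $\zeta$. Working down from the empty history, we find a strategy $x^*$ with $x_{\mathsf h}\leq x^*_{\mathsf h}+(k+1)\zeta$ for all $\mathsf h$. Working up through the $O(k)$ levels of the other inequalities gives $\frac12-\zeta\leq v_\emptyset\leq\frac13+2^{O(k)}\zeta$. Hence $\zeta\geq2^{-O(k)}$, and it suffices to take $s$ large enough.
\end{pf}

\section{Hard distributions}

Fix a system of size $s$. We construct, in time $\poly(s)$, a distribution $G$ with $|A|=2$ and $|B|,d=O(s)$ which is inert exactly when the system is feasible. Each occurrence of $\poly$ stands for a fixed polynomial in $s$, so the constants below can be taken to be explicit powers of two. We use one consequence of Cramer's rule: a rational matrix $\mathsf A$ of bit size $\poly$ satisfies
\begin{equation}\label{cramer}
\mathrm{dist}(\xi,\ker\mathsf A)\leq2^{\poly}\|\mathsf A\xi\| .
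\end{equation}

\medskip\noindent\emph{Measures.} Put $T=8N-1$. Encode $x\in[0,1]^N$ as the measure on $\{0,\ldots,T\}$ given, for $0\leq r\leq7$, by
\[
\mu_x(8i+r)=\binom7r\times\begin{cases}x_i&r\text{ odd},\\1-x_i&r\text{ even}.\end{cases}
\]
From now on, polynomials in $t$ have degree at most six. Their seventh differences vanish, so $m(p)=\int p\,d\mu_x$ does not depend on $x$. The moments $m(t^i)$ are computable in polynomial time from the formulas for power sums, and $m(1)=64N$.

For a set $S$ of one to three integers let $p_S(t)=1-\prod_{i\in S}(t-i)^2$. On the integers, $(p_S)_+$ is the indicator of $S$. A \emph{check} is one of the following pairs $(p,b)$:
\begin{itemize}
\item[(i)] $p=(t-i)(i+1-t)$ and $b=0$, for $0\leq i<T$;
\item[(ii)] $p=p_S$ with $S=\{8i+r,8i+7-r\}$ and $b=\binom7r$, for $0\leq i<N$ and $0\leq r\leq3$;
\item[(iii)] for each inequality of the system, its bound $b$ and $p=p_S$, where $S$ contains $8i+7$ for a literal $x_i$ and $8i$ for a literal $1-x_i$.
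\end{itemize}
A measure $\mu$ \emph{passes} the check if $\int p_+\,d\mu\leq b$. Every $\mu_x$ passes (i) and (ii), and it passes a check (iii) exactly when $x$ satisfies the inequality. For $\mu_x$, passing is equivalent to $\int|p|\,d\mu_x\leq2b-m(p)$. The right side is non-negative, since each check is passed by some $\mu_x$.

\medskip\noindent\emph{A short description of the checks.} Consider straight-line programs with a constant wire $\xi_1=1$, inputs $\pm1$, and two kinds of gates. The first takes a rational linear combination of earlier wires. The second multiplies a wire by a \emph{sign}, meaning a wire whose value is always $\pm1$. A Boolean gate on signs $z,z'$ is linear in $1,z,z',zz'$. Multiplying a wire by an integer whose $O(\nu)$ binary digits are given as signs takes $O(\nu)$ gates. The coefficients of $p$, and the number $2b-m(p)$, are given by a bounded number of formulas of bounded degree in the numbers specifying the check. Hence a program with $O(s)$ gates computes them from a string $z$ naming the check. Strings that name no check are sent to a fixed one.

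Now treat all the wires, including $\xi_1$, as unknowns. For each input $z_i$ impose $|z_i|=|\xi_1|$. For each linear gate impose its equation. For each gate multiplying a wire $y$ by a sign $\sigma$, with output $y'$, impose
\[
|y'|=|y|,\qquad|y'+\sigma|=|y+\xi_1| ,
\]
introducing two more unknowns for the sums. If $\xi_1=1$ and $\sigma=\pm1$, squaring shows that these are equivalent to $y'=\sigma y$. If $\xi_1=0$, all unknowns vanish by induction.

We have obtained $O(s)$ homogeneous equations in $\xi\in\RR^n$, with $n=O(s)$. Each is linear or has the form $|\xi_k|=|\xi_l|$. Their solution set is the union of the lines $\RR\xi^z$, where $\xi^z$ is the evaluation on input $z$, and $\|\xi^z\|\leq2^{\poly}$. The output wires give linear maps $\pi$ and $\beta$ such that $\pi(\xi^z)=p$ and $\beta(\xi^z)=2b-m(p)$ for the check named by $z$.

Let $\Pi(\xi)$ be the sum of the absolute residuals of all the equations. Since $\big||\xi_k|-|\xi_l|\big|=|\xi_k\pm\xi_l|$ for a suitable sign, for each $\xi$ we have $\Pi(\xi)=\|\mathsf A\xi\|$ with a matrix $\mathsf A$ whose kernel consists of solutions. By (\ref{cramer}), $\xi$ is within $2^{\poly}\Pi(\xi)$ of some line $\RR\xi^z$. The function $\int|\pi(\xi)|\,d\mu_x-|\beta(\xi)|$ is $2^{\poly}$-Lipschitz in $\xi$, and it is non-positive on that line if $\mu_x$ passes check $z$. So there is $K=2^{\poly}$ such that, for every $\xi$, there is one check for which
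\begin{equation}\label{penalty}
\mu_x\text{ passes the check}\quad\Longrightarrow\quad\int|\pi(\xi)|\,d\mu_x\leq|\beta(\xi)|+K\Pi(\xi) .
\end{equation}
Let $w_k$ be $K$ times the number of non-linear equations containing $\xi_k$, and put $w_{n+1}=1$. Note that $w_1>0$.

\medskip\noindent\emph{Matrices.} As in~\cite{PGR}, the span of Eve's matrices will restrict the available products. Define $2\times(n+7)$ matrices of rank one by
\[
\Gamma_t=(1,t)\otimes\big((1,t,\ldots,t^5)\oplus0\big),\qquad Z_k=(1,-k)\otimes(0\oplus e_k),
\]
where $t\in\RR$ and $e_1,\ldots,e_{n+1}$ is the standard basis of $\RR^{n+1}$. Let $L$ be their span. A linear functional $H$ on $L$ is specified freely by the polynomial $p(t)=H(\Gamma_t)$ and the numbers $\xi_k=H(Z_k)$. We continue to write $\xi=(\xi_1,\ldots,\xi_n)$.

Put $c_A=(1,0)$, $c_B=(1,0,0,0,0,0)\oplus(1,\ldots,1)$ and $c(X)=\ip{c_A\otimes c_B}{X}$. Then $c(\Gamma_t)=c(Z_k)=1$. The matrix
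\begin{equation}\label{Xbar}
\bar X=\sum_{t=0}^T\mu_x(t)\Gamma_t+\sum_{k=1}^{n+1}w_kZ_k
\end{equation}
does not depend on $x$. Let $W=c(\bar X)$ and $\mathcal A=\{\Gamma_0,\ldots,\Gamma_T,Z_1,\ldots,Z_{n+1}\}$. Call $H$ \emph{centered} if $H(\bar X)=0$. For centered functionals $p$ and $\xi$ are arbitrary, and $\xi_{n+1}=-m(p)-\sum_{k\leq n}w_k\xi_k$.

Expand a polynomial as $p=\sum_{i=0}^6p_i\,t^i(T-t)^{6-i}$, and define the norm $\|p\|_*=\sum_i|p_i|\,m(t^i(T-t)^{6-i})$. Then $\int|p|\,d\mu_x\leq\|p\|_*$. For $p=t$ and $p=T-t$ the coefficients $p_i$ are non-negative, so $\|p\|_*=m(p)$. For centered $H$ put
\begin{equation}\label{Phi}
\Phi(H)=\|p-\pi(\xi)\|_*+|\beta(\xi)|+K\Pi(\xi)+\sum_{k=1}^{n+1}w_k|\xi_k| .
\end{equation}
The weights $w_k$ were chosen so that we can apply the identity $\big||u|-|v|\big|+|u|+|v|=|u+v|+|u-v|$ to each non-linear equation. It shows that $\Phi$ is a sum of $J=O(s)$ absolute values of linear forms. Thus
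\[
\Phi(H)=\sum_{i=1}^J|H(Y_i)|
\]
for explicit rational $Y_i\in L$. Subtracting multiples of $\bar X$, we arrange that $c(Y_i)=0$.

If $\Phi(H)=0$, then $\Pi(\xi)=0$ and $\xi_1=0$, so $\xi=0$, $p=0$ and $H=0$. By (\ref{cramer}) we can therefore choose $\delta=2^{-\poly}<1$ such that
\begin{equation}\label{delta}
|H(X)|\leq\frac{\Phi(H)}{2W\sqrt\delta}\leq\frac{\Phi(H)}{W\delta}\qquad\text{for all centered $H$ and all }X\in\mathcal A .
\end{equation}
Eve will have $d=2J+1$ outcomes, corresponding to the matrices
\begin{equation}\label{Xe}
X_0=(1-\delta)\bar X,\qquad X_{i,\pm}=\frac{\delta}{2J}\bar X\pm\frac12Y_i .
\end{equation}
They sum to $\bar X$, and $c$ is positive on each of them.

\medskip\noindent\emph{Positivity.} It remains to change the local bases. Let $\Theta_B$ send the $i$-th basis vector of $\RR^{n+7}$ to $c_B(i)$ times the uniform distribution, plus $\rho>0$ times the difference between the $i$-th and first basis vectors. Its column sums are $c_B$, and it is invertible because $c_B(1)=1$. Define $\Theta_A$ from $c_A$ in the same way, and put
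\[
\Theta(X)=\Theta_AX\Theta_B^{\mathsf T}/W .
\]
This map preserves rank, and the entries of $\Theta(X)$ sum to $c(X)/W$. As $\rho\to0$ they all tend to $c(X)/(2(n+7)W)$. Fix $\rho=2^{-\poly}$ so that they are within a factor of two of this limit for all $X\in\mathcal A$ and all the matrices (\ref{Xe}). Our distribution is
\begin{equation}\label{G}
G_e=\Theta(X_e) .
\end{equation}
It is normalized and strictly positive. For each $x$, applying $\Theta$ to the terms of (\ref{Xbar}) gives a decomposition $\mathcal D_x$.

\head{Lemma 10.} For every matrix $h$ there is an inequality of the system such that $\mathcal D_x$ obeys $h$ whenever $x$ satisfies that inequality. In particular, $G$ is inert if the system is feasible.

\begin{pf}
On $L$, write $\ip{h}{\Theta(\cdot)}=H+ac/W$ with $H$ centered and $a\in\RR$. Take the check that (\ref{penalty}) assigns to the vector $\xi$ of $H$. Passing it imposes at most one inequality on $x$. Suppose that $\mu_x$ passes, and regard $S(a)=\sum_{R\in\mathcal D_x}|\ip{h}{R}|$ as a function of $a$ with $H$ fixed. By (\ref{penalty}) and (\ref{Phi}),
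\[
S(0)=\int|p|\,d\mu_x+\sum_kw_k|\xi_k|\leq\Phi(H) .
\]
For $|a|\geq\Phi(H)/\delta$, no term $\ip{h}{R}$ has sign opposite to $a$, by (\ref{delta}). There $S(a)=|a|$. Since $S$ is convex, $S(a)\leq|a|+(\Phi(H)-\delta|a|)_+$ for all $a$. On the other hand,
\[
\|h\|_G=(1-\delta)|a|+\sum_{i=1}^J\max\{\delta|a|/J,|H(Y_i)|\}\geq|a|+(\Phi(H)-\delta|a|)_+ .
\]
\end{pf}

\head{Lemma 11.} If $G^\epsilon$ is inert, then some $x\in[0,1]^N$ violates no inequality by more than $2^{\poly}\sqrt\epsilon$. Every dominated decomposition of $G$ has at least $4N$ terms.

\begin{pf}
We may assume $\epsilon<1/4$. Call an error \emph{negligible} if it is at most $2^{\poly}\sqrt\epsilon$, and let $\lesssim$ denote inequality up to such an error. Apply $\Theta^{-1}$ to the non-zero terms of a dominated decomposition of $G^\epsilon$. We obtain matrices $V_j=(1,t_j)\otimes(u_j\oplus v_j)$, where $u_j=(u_{j0},\ldots,u_{j5})$. They sum to $\bar X$, and $|t_j|$ and $\sum_j\|V_j\|$ are at most $2^{\poly}$. For every functional $H$ on matrices with coefficients bounded by $2^{\poly}$,
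\begin{equation}\label{dom}
\sum_j|H(V_j)|\leq\sum_e|H(X_e)|+2^{\poly}\epsilon .
\end{equation}

First use the linear equations that define $L$. They show that
\[
\sum_j|u_{j,r+1}-t_ju_{jr}|\leq2^{\poly}\epsilon\quad(0\leq r\leq4),\qquad
\sum_j|(t_j+k)v_{jk}|\leq2^{\poly}\epsilon\quad(1\leq k\leq n+1).
\]
Replace $u_{jr}$ by $u_{j0}t_j^r$. Set $v_{jk}$ to zero whenever $|t_j+k|>\sqrt\epsilon$, and replace $t_j$ by $-k$ throughout the term whenever $|t_j+k|\leq\sqrt\epsilon$. The total change in the $V_j$ is negligible. Then merge terms with equal $t_j$, which cannot increase the left side of (\ref{dom}).

The terms now have the form $\mu(t)\Gamma_t$, with an additional multiple of $Z_k$ when $t=-k$. Here $\mu$ is a finitely supported signed measure. Comparing their sum with $\bar X$, the moments of $\mu$ up to order six agree with those of $m$, and the coefficient of $Z_k$ agrees with $w_k$, up to negligible errors. For centered $H$ we have $\sum_e|H(X_e)|=\Phi(H)$. So, for $p$ and $\xi$ with coefficients bounded by $2^{\poly}$,
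\begin{equation}\label{dom2}
\sum_{t\notin\{-1,\ldots,-n-1\}}|\mu(t)p(t)|+\sum_{k=1}^{n+1}|\mu(-k)p(-k)+w_k\xi_k|\lesssim\Phi(H) .
\end{equation}

Next take $\xi=0$ and $p\in\{t,T-t\}$. Then $\xi_{n+1}=-m(p)$ and $\Phi(H)=2m(p)$. With $t_*=-n-1$, inequality (\ref{dom2}) gives
\[
\sum_{t\neq t_*}|\mu(t)p(t)|\lesssim m(p)+\mu(t_*)p(t_*) .
\]
Substituting $\sum_t\mu(t)p(t)$ for $m(p)$ turns this into
\[
\sum_{t\neq t_*}\big(\mu(t)p(t)\big)_-\lesssim\mu(t_*)p(t_*) .
\]
The two values of $p(t_*)$ have opposite signs and modulus at least one. So $\mu(t_*)$ is negligible, and so are both left sides. When we add these, a point with $\mu(t)<0$ contributes at least $T|\mu(t)|$, and a point with $\mu(t)>0$ contributes $\mu(t)\,\mathrm{dist}(t,[0,T])$. We may therefore discard the negative part of $\mu$ and its mass at the points $-k$, and $\int\mathrm{dist}(t,[0,T])\,d\mu$ is negligible.

Now take $\xi=\xi^z$ and $p=\pi(\xi^z)$ for a check $(p,b)$. The terms $w_k|\xi_k|$ cancel in (\ref{dom2}), leaving $\int|p|\,d\mu\lesssim2b-m(p)$. Hence
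\begin{equation}\label{pass}
\int p_+\,d\mu\lesssim b\qquad\text{uniformly over all checks.}
\end{equation}
On $[i,i+1]$ the polynomial in (i) is at least half the distance to the nearest integer. Summing (\ref{pass}) over these $T\leq2^{\poly}$ checks shows that $\int\mathrm{dist}(t,\{0,\ldots,T\})\,d\mu$ is negligible. Move all mass to the nearest point of $\{0,\ldots,T\}$. This preserves (\ref{pass}), because the polynomials are $2^{\poly}$-Lipschitz on the range involved.

The $4N$ sets $S$ in (ii) partition $\{0,\ldots,T\}$, and their bounds sum to $64N=m(1)$. So each of these checks holds with equality, up to a negligible error. In particular $\mu(8i)+\mu(8i+7)$ is negligibly far from $1$. By (iii), the vector $x_i=\min\{1,\mu(8i+7)\}$ has negligible violations.

When $\epsilon=0$ all errors vanish and nothing was moved. Each of the $4N$ sets in (ii) then has positive mass, so there were at least $4N$ distinct values $t_j$.
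\end{pf}

\head{Lemma 12.} $G$ has zero secret key rate. If $4N>d$, it has positive secrecy cost.

\begin{pf}
Fix any $x$, and let $E^*$ be the label of the non-zero terms $R_j$ of $\mathcal D_x$. Given $E^*$, Alice and Bob are independent. So the key rate of $G$ vanishes if the channel $AB\to E$ is less noisy than $AB\to E^*$~\cite[Prop.~1]{GGK}. By~\cite[Thm.~1]{MP}, this holds if for any two input distributions $P',P$, the $\chi^2$-divergence of the outputs is at least as large for $E$ as for $E^*$. Put $h=(P'-P)/\bar G$ and $\omega=P/\bar G$, entrywise. The condition reads
\begin{equation}\label{ln}
\sum_j\frac{\ip{h}{R_j}^2}{\ip{\omega}{R_j}}\leq\sum_e\frac{\ip{h}{G_e}^2}{\ip{\omega}{G_e}} .
\end{equation}
The functional $H=\ip{h}{\Theta(\cdot)}$ is centered. Let $\bar\omega>0$ be the mean entry of $\omega$. By the choice of $\rho$, each denominator $\ip{\omega}{\Theta(X)}$ is within a factor of two of $\bar\omega c(X)/W$. By (\ref{delta}), the left side of (\ref{ln}) is at most $\Phi(H)^2/(2\bar\omega\delta)$. The outcomes $(i,\pm)$ contribute at least
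\[
\frac{J}{2\bar\omega\delta}\sum_iH(Y_i)^2\geq\frac{\Phi(H)^2}{2\bar\omega\delta}
\]
to the right side. This proves the first claim.

The secrecy cost is at least the intrinsic information $\inf_{E\to\bar E}I(A;B|\bar E)$~\cite{RW}, and the infimum is attained with $|\bar E|\leq d$~\cite{CRW}. If the cost were zero, there would thus be a channel $\Gamma(j|e)$ with at most $d$ outputs such that all the $R_j=\sum_e\Gamma(j|e)G_e$ are products. This decomposition is dominated, by the triangle inequality. For $4N>d$ this contradicts Lemma~11.
\end{pf}

\section{Cost of the criterion}

\head{Theorem 13.} Fix $\lambda_0\in[1/2,1)$. Every distribution either has a certificate with at most $2^d$ pairs of filters, or activates a distribution in which Eve has at most $2^d+4|A||B|$ outcomes. Conversely, for every large $\nu$ there are rational distributions $G$ and $G'$ with bound information, with $|A|=2$ and $|B|,d=O(\nu)$, such that:
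\begin{itemize}
\item[(a)] $G$ has a certificate, and every certificate has at least $2^{\nu+2}$ pairs;
\item[(b)] $G'$ activates some distribution, and in every distribution that it activates Eve has more than $2^\nu$ outcomes, whatever the alphabets of Alice and Bob.
\end{itemize}

\begin{pf}
The upper bounds follow from Lemmas 4 and 6. For (a), apply the construction to the system with $N=2^\nu$ variables and the single inequality $x_0\leq1$. It has size $O(\nu)$. Lemmas 6(a), 10 and 11 give the claim.

For (b), use the system
\[
1\leq x_0\leq x_1\leq\cdots\leq x_{N-1}\leq0 ,
\]
which also has size $O(\nu)$. It is infeasible, so $G'$ is not inert, by Lemma~11. But any $N$ of its $N+1$ inequalities can be satisfied together. By Lemma~10, any $N$ matrices are obeyed by a common decomposition. Lemma~6(b) gives the claim.

In both cases $4N>d$ for large $\nu$, so Lemma~12 shows that there is bound information.
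\end{pf}

\head{Theorem 14.} Fix $\lambda_0\in[1/2,1)$. It is EXP-hard to decide whether a rational distribution $G$ has a certificate, or equivalently whether it is inert. Given $G$ and an integer $k$ in unary, it is EXP-complete to distinguish ``$G$ is inert'' from ``$\epsilon(G)\geq2^{-k}$''. Both hardness statements hold for strictly positive distributions with bound information and $|A|=2$.

\begin{pf}
Take the system from Lemma~9 and form the distribution (\ref{G}). Adding unused variables ensures that $4N>d$, so Lemma~12 applies. On a yes-instance $G$ is inert, by Lemma~10. On a no-instance, Lemma~11 shows that $G^\epsilon$ can be inert only if $2^{\poly}\sqrt\epsilon>2^{-s}$. Hence $\epsilon(G)\geq2^{-k}$ for some $k=\poly(s)$. This proves hardness.

For membership in EXP we approximate $\epsilon(G)$, for any normalized rational $G$, to within $2^{-k-1}$. Here $\poly$ refers to the input length. Apply the argument of Lemma~4 to the hyperplanes $\ip{h}{G_e}=0$ together with the coordinate hyperplanes. This gives a set $\mathcal T'$ of $2^{\poly}$ rational matrices, each of bit size $\poly$, which tests domination for all the $G^\epsilon$ at once. Scale them so that $\|h\|_\infty=1$.

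Put $\vartheta(h,R)=\min\{\ip{h_+}{R},\ip{h_-}{R}\}$, so that $|\ip{h}{R}|=\ip{|h|}{R}-2\vartheta(h,R)$. Then $G^\epsilon$ is inert if and only if there are products $R_j$ with
\begin{equation}\label{cover}
\sum_jR_j\leq\bar G,\qquad\sum_j\vartheta(h,R_j)\geq(1-\epsilon)\sum_e\vartheta(h,G_e)\quad(h\in\mathcal T') .
\end{equation}
The first condition may be an inequality because the remainder can be filled with point masses.

Write each $R_j$ as a weight times a product of probability vectors, and round the entries of these vectors down to multiples of $\zeta$. The first condition is preserved. The left side of the second loses at most $\zeta(|A|+|B|)$. Each sum $\sum_e\vartheta(h,G_e)$ is either zero or at least $2^{-\poly}$. So for a suitable $\zeta=2^{-\poly}$, the loss is compensated by raising $\epsilon$ by at most $2^{-k-1}$. With the factors restricted to this grid, minimizing $\epsilon\in[0,1]$ in (\ref{cover}) is a rational linear program of size $2^{\poly}$. It can be solved in time $2^{\poly}$.
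\end{pf}

\section{Remarks}

By the time hierarchy theorem, Theorem~14 implies that for some $\gamma>0$, no algorithm decides the criterion in time $O(2^{l^\gamma})$ on inputs of length $l$. For the distributions of Theorem~13(a), every successful linear program in the form given in~\cite{MW} has $2^{2^{\Omega(d)}}$ variables. Alice's alphabet cannot be reduced further, since every distribution with $|A|=1$ is inert.

The two families of Theorem~13 also show that the criterion detects some bound information and misses some. In particular, the possibility raised in~\cite{MW}, that it certifies only distributions of zero secrecy cost, does not occur.

The quantum situation is different. A bipartite state can activate the singlet fraction of another exactly when it is entangled~\cite{masanes}. Separability is NP-hard~\cite{gurvits}, but it is expressed by an existential sentence over the reals of polynomial length, and so lies in PSPACE~\cite{canny}. Unless $\mathrm{PSPACE}=\mathrm{EXP}$, activation is therefore strictly harder to recognize for secret correlations than for entanglement.

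Our results have two limits. First, they do not show that distillability is hard to decide: all our instances are non-distillable for the common reason given in Lemma~12. Second, they concern exact or exponentially precise questions. We claim no lower bound when a constant leakage to Eve is tolerated.

\section{Conclusion}

The criterion of Masanes and Winter, with the best choice of filters, certifies exactly the distributions that activate no other one, and the threshold plays no role. In the worst case it needs a number of filters exponential in Eve's alphabet, and no polynomial-time test accepts the same distributions.

Two questions remain. Without a promise gap, Lemma~4 expresses the criterion as an existential sentence over the reals of exponential length, so it lies in EXPSPACE~\cite{canny}. Is it in EXP? And what is the complexity of approximating $\epsilon(G)$ to constant or inverse polynomial accuracy?

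\end{document}
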